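# SEPARATION THEOREMS OF EVERY ORDER AND THE COMPLEXITY OF DISTANCE DESCENT FOR P-MATRIX LCPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a P-matrix of order $n$, every subspace of codimension $k$ lies in a hyperplane that strictly separates $k$ complementary pairs, with equal maximal margins and alternating orientations. Murty's higher order separation theorems are the case $k=1$. We also show that his Euclidean descent algorithm takes $\Theta(2^n)$ steps in the worst case under every single or block pivot rule, even for symmetric positive definite matrices. For general P-matrices and a suitable initial basis, an exponential lower bound persists when the norm is chosen freely from the matrix and a small constant fraction of the columns may be exchanged in each step.

KEYWORDS: Linear Complementarity Problem, P-matrix, Separation Property, Borsuk–Ulam Theorem, Principal Pivoting, Exponential Lower Bound.

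## 1. INTRODUCTION

Given a square matrix $M$ of order $n$ and $q\in R^n$, the LCP $(q,M)$ asks for $w,z\in R^n$ with

$$w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

We study the case in which $M$ is a *P-matrix*, that is, all its principal minors are positive. Then (1) has exactly one solution for every $q$ [16]. No polynomial algorithm for finding it is known. Recent interior point bounds depend on the square root of the handicap of $M$ [13], or on the best handicap obtainable by scaling [9], and both can be exponentially large.

Murty [15] proved that a hyperplane through the origin and a subcomplementary set strictly separates at least one of the remaining complementary pairs. On this he based a finite pivoting method that decreases the distance from $q$ to the current complementary cone. He left its complexity open and hoped for a polynomial variant. Here we strengthen the separation theorems and determine the complexity of the method.

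A given hyperplane may separate only one pair. In Section 2 we show that each degree of freedom in the choice of the hyperplane gains one more pair, with no loss in the guaranteed margin. The result contains Murty's theorems at one extreme and the solvability of (1) at the other. Its topological argument is the one behind Ky Fan's theorem [10] and its oriented matroid form [20]. For $M=I$, the alternation statement is the zigzag theorem of [5].

In Section 3 we construct symmetric positive definite LCPs on which all the variants proposed in [15] need at least $2^{n-2}$ pivot steps, from every permitted initial basis. These examples are badly scaled, which suggests adapting the norm to $M$. In Section 4 we construct P-matrices for which *every* norm fails on some $q$ and some permitted initial basis. This holds even if $cn$ arbitrary columns may be exchanged per step, for a constant $c>0$, and the distance may rise to $2^n$ times its initial value.

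Exponential bounds for other complementary pivot methods are due to Murty [14] and, for symmetric positive definite matrices, to Fathi [11]. Bounds for Wolfe's nearest point method appear in [7,8]. Closest in technique is Black [3], who distorts a linear program so that the steepest edge rule follows a long parametric path. He obtains an example for each norm, and one example for all norms in which the unit vectors have length one. We know of no earlier lower bound for the algorithm of [15].

## 2. SEPARATION THEOREMS OF ORDER k

We use the notation of [15]. The $j$th column of a matrix $D$ is $D_{.j}$, and $\{I_{.j},-M_{.j}\}$ is the $j$th *complementary pair*. A *complementary basis* $A$ takes its $j$th column from the $j$th pair, for every $j$. Its cone is $\mathrm{Pos}(A)=\{Ax:x\ge0\}$, and $A$ is *feasible* if $q\in \mathrm{Pos}(A)$. A *subcomplementary set* takes one vector from each of some of the pairs. We write $a^+=\max(a,0)$.

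Fix any positive numbers $\alpha_j,\beta_j$. They mark the points $\alpha_jI_{.j}$ and $-\beta_jM_{.j}$ on the rays of the $j$th pair. For $y\ne0$ let $H(y)=\{x:y^Tx=0\}$ and

$$\mu_j(y)=\operatorname{median}\{0,\ \alpha_jy_j,\ \beta_jy^TM_{.j}\},\qquad \mu(y)=\max_j|\mu_j(y)|.$$

Then $\mu_j(y)\neq0$ exactly when $H(y)$ strictly separates the $j$th pair. In that case the sign of $\mu_j(y)$ gives the side on which $I_{.j}$ lies. If also $\|y\|_2=1$, then $|\mu_j(y)|$ is the smaller of the distances from the two marked points to $H(y)$. We call it the *margin* of the pair.

The sign nonreversal theorem [12], applied to the P-matrix $M^T$, says that every $y\ne0$ has $y_j(M^Ty)_j>0$ for some $j$. By compactness,

$$\sigma=\min\{\mu(y):\|y\|_2=1\}>0 .$$

Thus $\sigma$ is the best margin that can be guaranteed for one pair and an arbitrary hyperplane through the origin.

A *signed set* is a set $S\subseteq\{1,\dots,n\}$ with signs $\pi_j=\pm1$, $j\in S$. It is *attained over* a subspace $V$ if some unit vector $y\perp V$ satisfies $\mu_j(y)=\pi_j\mu(y)$ for all $j\in S$. The hyperplane $H(y)$ then contains $V$ and separates all the pairs in $S$, with the given orientations and the common margin $\mu(y)\ge\sigma$.

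**THEOREM 1:** Let $M$ be a P-matrix of order $n$, let $1\le k\le n$, and let $V$ be any subspace of dimension $n-k$.

i) For every $(k-1)\times n$ matrix $W$ there is a $u\neq0$ with $Wu=0$ whose support, signed as in $u$, is attained over $V$.

ii) Some set $j_1<\dots<j_k$ with alternating signs is attained over $V$. In particular, some hyperplane containing $V$ strictly separates $k$ pairs, each with margin at least $\sigma$.

iii) At least $2^k$ signed sets of size $k$ are attained over $V$.

For every $M$ and $k$ there is a $V$ for which neither $k$ in (ii) nor $2^k$ in (iii) can be increased.

**PROOF:** (i) For $0<\tau<1$ define $u^\tau(y)$ on the unit sphere of $V^\perp$ by

$$u^\tau_j(y)=(\mu_j(y)-\tau\mu(y))^+-(-\mu_j(y)-\tau\mu(y))^+ .$$

This map is continuous and odd. It never vanishes, because $\mu(y)>0$. The Borsuk–Ulam theorem [4] states that a continuous odd map from the sphere $S^{k-1}$ to $R^{k-1}$ has a zero. So $Wu^\tau(y^\tau)=0$ for some unit vector $y^\tau\perp V$.

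Let $\tau\to1$ along a sequence for which $y^\tau\to y$ and $u^\tau(y^\tau)/\|u^\tau(y^\tau)\|_2\to u$. Then $u\ne0$ and $Wu=0$. If $u_j>0$, then eventually $\mu_j(y^\tau)>\tau\mu(y^\tau)$, so $\mu_j(y)=\mu(y)$. Likewise $u_j<0$ gives $\mu_j(y)=-\mu(y)$.

Replacing $y$ by $-y$ shows that attained signed sets come in opposite pairs. This also proves (ii) and (iii) for $k=1$, so let $k\ge2$.

(ii) Take $W_{.j}=(1,j,\dots,j^{k-2})^T$ in (i). Suppose the nonzero entries of $u$ change sign at most $k-2$ times. Then some polynomial $p$ of degree at most $k-2$ has $p(j)u_j>0$ whenever $u_j\ne0$. This contradicts $Wu=0$. Hence $u$ has $k$ entries of alternating sign.

(iii) We count in the manner of Bárány and Lovász [1]. Let $W$ have independent standard Gaussian entries. Almost surely any $k-1$ of its columns are independent. Each set $S$ of $k$ columns then has a linear dependence that is unique up to scale and has no zero coefficient. This selects one of the $2^{k-1}$ opposite pairs of signings of $S$. The selected pair is uniformly distributed, since negating columns preserves the distribution of $W$.

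By (i), the origin lies in the convex hull of the vectors $\operatorname{sign}(u_j)W_{.j}$, $u_j\ne0$. By Carathéodory's theorem and general position, it is a positive combination of exactly $k$ of them. So almost surely some attained pair is selected. If there are $a$ attained opposite pairs of size $k$, it follows that $1\le a\,2^{1-k}$, that is, $2a\ge2^k$.

Finally, let $V$ be spanned by a subcomplementary set of $n-k$ vectors. These are independent because $M$ is a P-matrix. A hyperplane containing $V$ can strictly separate only the other $k$ pairs, and these have only $2^k$ signings. ∎

**COROLLARY:** Let $M$ be a P-matrix, let $\{A_{.j}:j\in J\}$ be a subcomplementary set, and let $p<n-|J|$ further points be given. Some hyperplane through the origin, the subcomplementary set and these points strictly separates all but at most $p$ of the pairs outside $J$, each with margin at least $\sigma$.

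**PROOF:** Apply (ii) to a subspace of dimension $|J|+p$ containing all the given vectors. No pair in $J$ can be strictly separated. ∎

When $k=1$, the subspace $V$ is itself a hyperplane. If it contains $A_{.j}$ for $j\in J$, the separated pair lies outside $J$. This is Theorem 2 of [15]. If the other columns of $A$ lie in one closed half-space, the complement of one of them therefore lies in the opposite open half-space. This is Theorem 1 of [15].

When $k=n$, part (iii) and rescaling give a $y$ with $\min(\alpha_jy_j,\beta_j(M^Ty)_j)=1$ for all $j$. Put $a_j=1/\alpha_j$ and $b_j=1/\beta_j$. Then $z=y-a$, $w=M^Ty-b$ solves the LCP $(M^Ta-b,M^T)$. Since $y>0$ and $M^Ty>0$, every vector has the form $M^Ta-b$ for some $a,b>0$. So this case is the existence theorem for P-matrix LCPs.

Without the conditions on margins and signs, the hyperplane can be found by linear algebra.

**THEOREM 2:** Given a rational P-matrix $M$ and a rational basis of a subspace $V$ of codimension $k\ge1$, a hyperplane containing $V$ and strictly separating at least $k$ pairs can be computed in polynomial time.

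**PROOF:** Scale $M$ to be integral and put $U_1=V^\perp$. For $i=1,\dots,k$, choose a nonzero integer vector $y^i\in U_i$ and a pair $j_i$ strictly separated by $H(y^i)$. Put $U_{i+1}=\{y\in U_i:y_{j_i}=0\}$. Then $\dim U_i=k-i+1$. Only coordinate equations are added, so Gaussian elimination gives vectors $y^i$ of polynomial size.

Let $K$ be one more than the largest of the numbers $|y^i_j|$ and $|(M^Ty^i)_j|$. Set $u^k=y^k$ and $u^i=Ku^{i+1}\pm y^i$ for $i=k-1,\dots,1$. Choose the sign so that $\pm y^i_{j_i}(M^Tu^{i+1})_{j_i}\ge0$. Then $u^i\in U_i$.

By integrality and the choice of $K$, every pair separated by $H(u^{i+1})$ is separated by $H(u^i)$. Since $u^{i+1}_{j_i}=0$, the pair $j_i$ is not among these. By the choice of sign, $H(u^i)$ separates it too. Hence $H(u^1)$ separates at least $k$ pairs, and $u^1$ has polynomial size. ∎

## 3. THE ALGORITHM

Given a norm, let $\delta(A)$ be the distance from $q$ to $\mathrm{Pos}(A)$. Call $A$ *admissible* if it contains a column whose ray is nearest to $q$ among the $2n$ rays.

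The algorithm of [15] uses the Euclidean norm and starts from any admissible basis $A^0$. At an infeasible basis $A^r$ it finds the point $x^r\in\mathrm{Pos}(A^r)$ nearest to $q$. It then pivots in one of the pairs strictly separated by $H(q-x^r)$, or in all of them in the block variant. The columns with positive coefficients in $x^r$ lie in this hyperplane and are kept, so $x^r\in\mathrm{Pos}(A^{r+1})$. The distance decreases strictly, and there are fewer than $2^n$ pivot steps.

The margin controls the speed, by the argument of Bárány and Onn [2]. Take the marked points to be unit vectors and pivot in a pair of largest margin. Moving from $x^r$ along the entering column gives $\delta(A^{r+1})^2\le(1-\sigma^2)\delta(A^r)^2$. However, $\sigma$ may be exponentially small.

Our lower bounds apply to a wider class of sequences. Let $E=\{x:\|x-q\|\le\rho\}$. A *$(\rho,k)$-path with $R$ steps* is a sequence of complementary bases $A^0,\dots,A^R$ such that $A^R$ is feasible, every $\mathrm{Pos}(A^r)$ meets $E$, and each step satisfies at least one of the following:

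- the two cones have a common point in $E$;
- the two bases differ in at most $k$ columns.

Every run of the algorithm, under any rule, is a $(\delta(A^0),0)$-path.

**THEOREM 3:** For every $n\ge3$ there are a symmetric positive definite matrix $M$ of order $n$ and a vector $q$, rational and of size polynomial in $n$, with the following property in the Euclidean norm. For every admissible $A^0$, every $(\delta(A^0),0)$-path from $A^0$ has at least $2^{n-2}$ steps. Hence, under every single or block pivot rule, the worst case number of pivot steps of the algorithm lies between $2^{n-2}$ and $2^n$.

We need two lemmas. A *chain* of order $m$ is a sequence of functions $f_1,\dots,f_m$ of a real variable $t$ in which each $f_j$ is an integer combination of $1,t,f_1^+,\dots,f_{j-1}^+$. Write

$$f_j(t)=tv_j-b_j-\sum_{i<j}N_{ji}f_i(t)^+, \tag{2}$$

where $N$ is lower triangular with unit diagonal. Let the integer $B\ge1$ bound the absolute values of the entries of $N,b,v$, and put $\Lambda=(1+B)^m$.

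**LEMMA 1:** If $(w,z)$ solves the LCP $(p,N)$, then $\|z\|_\infty\le\Lambda\|p\|_\infty$, and for every $t$,

$$\|z-w-f(t)\|_\infty\le\Lambda\,\|p-(b-tv)\|_\infty .$$

Also $\|N_{SS}^{-1}\|_\infty\le\Lambda$ for every principal submatrix $N_{SS}$.

**PROOF:** The vector $h=z-w$ satisfies $h_j=-p_j-\sum_{i<j}N_{ji}h_i^+$. By induction, any numbers with $d_j\le d+B\sum_{i<j}d_i$ satisfy $d_j\le(1+B)^{j-1}d$. Apply this to $|h_j|$, to $|h_j-f_j(t)|$, and to forward substitution in $N_{SS}$. ∎

Next we use repeated folding, a device familiar from neural networks [19]. For $\ell\ge1$ let

$$g_1(s)=s-2^{\ell-1},\qquad g_{i}(s)=|g_{i-1}(s)|-2^{\ell-i}\quad(2\le i\le\ell).$$

Since $|g|=2g^+-g$, these functions form a chain. Define the *cells* $C_a=(a,a+1)$ for $0\le a\le2^\ell-2$ and $C_{2^\ell-1}=(2^\ell-1,\infty)$.

**LEMMA 2:**

i) $|g_i(s)|\ge\operatorname{dist}(s,\mathbb Z)$ for all $i$ and $s$.

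ii) The sign vector of $g=(g_1,\dots,g_\ell)$ is constant on each cell, and this gives a bijection from the cells to $\{\pm1\}^\ell$.

iii) If $s\ge0$, $\pi\in\{\pm1\}^\ell$ and $\pi_ig_i(s)\ge-1/8$ for all $i$, then $s$ is within $1/8$ of the cell of $\pi$.

**PROOF:** Part (i) holds because $g_i(s)\in\pm s+\mathbb Z$.

For $s>2^\ell-1$ we have $g_i(s)=s-2^\ell+2^{\ell-i}>0$. Together with (i), this shows that the signs are nonzero and constant on each cell. On $[0,2^\ell]$, induction gives $|g_i|\le2^{\ell-i}$. Suppose $s=a+\frac12$ and $s'=a'+\frac12$ lie in this interval and have the same sign vector. Then $|g_i(s)-g_i(s')|=|s-s'|$ for all $i$, while $g_\ell(s)=g_\ell(s')=\pm\frac12$. Hence $a=a'$, which proves (ii).

Part (iii) follows from (i) if $\operatorname{dist}(s,\mathbb Z)>1/8$. Otherwise let $a$ be the integer nearest to $s$. The values $g_i(a)$ are integers. At most one of them is zero, since $g_i(a)=0$ implies $|g_j(a)|=2^{\ell-j}$ for $j>i$. Each $g_i$ is 1-Lipschitz, so if $g_i(a)\ne0$, then $g_i$ has sign $\pi_i$ throughout $(a-1,a+1)$.

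If no $g_i(a)$ vanishes, $\pi$ belongs to the cell containing $(a,a+1)$. If one vanishes, then $1\le a\le2^\ell-1$, because $|g_i(0)|=2^{\ell-i}$ and $g>0$ on the last cell. The sign vectors of $C_{a-1}$ and $C_a$ are distinct and agree with $\pi$ outside that one index. So one of them is $\pi$. ∎

**PROOF OF THEOREM 3:** Let $\ell=n-2$, $f_1=t$ and $f_2=f_1^+-1$. Obtain $f_{i+2}$ from the chain expression for $g_i$ by replacing $s$ with $f_2^+$, the constant $1$ with $f_1^+-f_2^+$, and each $g_j^+$ with $f_{j+2}^+$. Then

$$f_{i+2}(t)=t\,g_i(0)\quad(0\le t\le1),\qquad f_{i+2}(t)=g_i(t-1)\quad(t\ge1). \tag{3}$$

In (2) we have $v=I_{.1}$ and $b=I_{.2}$, and we may take $B=2^\ell$. Put $L=N-I$ and

$$T=2^\ell+1,\qquad \varepsilon=\frac1{40\Lambda^2T},\qquad \theta=\frac{2nB}{\varepsilon},$$

$$Q=\operatorname{diag}(\varepsilon,1,\dots,1),\qquad D=\operatorname{diag}(\theta^2,\theta^4,\dots,\theta^{2n}).$$

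The LCP is given by

$$M=QD+LD+DL^T,\qquad q=(-\varepsilon T,1,0,\dots,0)^T .$$

These data have polynomial size. The symmetric matrix $D^{-1/2}MD^{-1/2}$ has diagonal entries at least $\varepsilon$, and its other entries have modulus at most $B/\theta=\varepsilon/(2n)$. So $M$ is positive definite.

The first row of $L$ is zero, so $M=Q(N+F)D$ with $F=Q^{-1}DL^TD^{-1}$. Here $\|F\|_\infty\le nB/(\varepsilon\theta^2)\le\varepsilon$.

*Cones near $q$.* Let $E$ be the ball of radius $\varepsilon T$ about $q$. Suppose $x\in E\cap\mathrm{Pos}(A)$, and write $x=w-Mz$, where $(w,z)\ge0$ is the basic solution for $A$. Put $t=t(x)=-x_1/\varepsilon$. Then

$$0\le t\le2T,\qquad \|Q^{-1}x\|_\infty\le2T,\qquad \|Q^{-1}x-(b-tv)\|_\infty\le\varepsilon T.$$

The pair $w'=Q^{-1}w$, $z'=Dz$ solves the LCP $(Q^{-1}x+Fz',N)$. Lemma 1 gives $\|z'\|_\infty\le\Lambda(2T+\varepsilon\|z'\|_\infty)$, so $\|z'\|_\infty\le4\Lambda T$. A second application gives

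$$\|z'-w'-f(t)\|_\infty\le\Lambda(\varepsilon T+4\varepsilon\Lambda T)\le 1/8 .$$

Therefore

$$f_j(t)>\tfrac18\ \Rightarrow\ A_{.j}=-M_{.j},\qquad f_j(t)<-\tfrac18\ \Rightarrow\ A_{.j}=I_{.j}. \tag{4}$$

*The initial basis.* The ray of $I_{.2}$ meets $E$. The ray of $-M_{.2}$ does not, since its points have $x_2\le0$. Suppose $x\in E$ lies on a ray of a pair $i\ne2$. Then $x$ lies in every complementary cone having that ray, so (4) gives $|f_j(t)|\le1/8$ for all $j\ne i$. Taking $j=2$ gives $7/8\le t\le9/8$. But then $f_1(t)\ge7/8$ and $f_3(t)\le-7/8$, a contradiction. So every admissible $A^0$ contains $I_{.2}$ and has $\delta(A^0)\le\varepsilon T$.

*Counting steps.* Give $A$ the label $-1$ if $A_{.2}=I_{.2}$, and put $C_{-1}=(-\infty,0)$. Otherwise let $\pi_i=1$ if $A_{.i+2}=-M_{.i+2}$ and $\pi_i=-1$ if not, and label $A$ by the index of the cell of $\pi$.

We claim that for $x\in E\cap\mathrm{Pos}(A)$, the number $s=t(x)-1$ is within $1/8$ of the cell labelling $A$. If the label is $-1$, then (4) with $j=2$ gives $s\le1/8$. Otherwise it gives $s\ge-1/8$. For $s\ge0$ the claim follows from (3), (4) and Lemma 2(iii). For $-1/8\le s<0$, (3) and (4) show that $\pi$ is the sign vector of $g(0)$, so the label is $0$. This proves the claim.

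Consequently, two cones with a common point in $E$ have labels differing by at most one. The label of $A^0$ is $-1$. A feasible basis has label $2^\ell-1$, since $t(q)-1=2^\ell$. So at least $2^\ell=2^{n-2}$ steps are needed. ∎

## 4. OTHER NORMS AND LARGER EXCHANGES

Scaling the rows of (1), taking a principal pivot transform, or multiplying its equations by any nonsingular matrix amounts to changing the norm. Positive column scaling leaves the cones unchanged. The next theorem therefore covers all such preprocessing that depends on $M$ alone.

The *distortion* $\Gamma\ge1$ of a norm is the ratio of its largest to its smallest value on $\{x:\|x\|_\infty=1\}$.

**THEOREM 4:** There is a constant $c>0$ such that, for every sufficiently large even $n$, some rational P-matrix $M$ of order $n$ and of size polynomial in $n$ has the following property. For every norm on $R^n$ there are an integer vector $q$ and an admissible basis $A^0$ such that every $(2^n\delta(A^0),cn)$-path from $A^0$ has at least $2^{cn}$ steps. The size of $q$ is polynomial in $n$ and $\log\Gamma$.

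We first build a chain whose sign patterns admit no short cuts, as in the circuit codes of [17]. We use Spielman's theorem [18]: there is a $\gamma>0$ such that for every $\ell$, some Boolean circuit with $\ell$ inputs and $O(\ell)$ outputs and gates of fan-in two maps distinct inputs to outputs differing in at least $\gamma\ell$ places. (Pad with zeros to obtain every input length.) The use of shifted copies below is borrowed from the treatment of unreliable comparators in [6].

Let $T=2^\ell-1$ and $[t]=\min(T,t^+)$.

**LEMMA 3:** There is a chain of order $O(\ell)$ with $B=O(2^\ell)$ such that, whenever $|[t]-[t']|\ge1$, at least $\gamma\ell$ indices $j$ have $\{f_j(t),f_j(t')\}=\{1,-1\}$.

**PROOF:** Begin with the functions $t$ and $t-T$, so that $s=[t]=t^+-(t-T)^+$ is available. For each $a\in\{0,1,2\}$ append the following.

First append $G_i=6g_i(s+a/3)$ and $G_i-1$, for $i=1,\dots,\ell$. These have integer coefficients. Call $a$ *good* for $s$ if $\operatorname{dist}(s+a/3,\mathbb Z)\ge1/6$. In that case $|G_i|\ge1$ by Lemma 2(i). So $G_i^+-(G_i-1)^+$ is $1$ or $0$ according as $G_i$ is positive or negative.

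Feed these $\ell$ expressions into Spielman's circuit, written with AND and NOT gates. The negation of $p$ is $1-p$. For an AND gate with inputs $p,p'$, append $p+p'-1$, whose positive part is the value of the gate. For each output $p$, append $2p-1$. The resulting chain has the stated order and coefficients.

For each $s$, at most one $a$ fails to be good. So some $a$ is good for both $[t]$ and $[t']$. The numbers $[t]+a/3$ and $[t']+a/3$ are nonintegers in $(0,2^\ell)$ at distance at least one, and so they lie in different cells. By Lemma 2(ii), copy $a$ of the circuit receives different Boolean inputs at $t$ and $t'$. Its outputs supply the required indices. ∎

**PROOF OF THEOREM 4:** We couple two copies of the chain so that, depending on $q$, either copy can drive the other with very large gain. The norm will decide which copy is the driver.

*The matrix.* Write $n=2m+2$. Take the chain of Lemma 3 with $\ell=\Theta(n)$ and order at most $m$, and pad it to order $m$ with constant functions. Let $N,b,v,B,\Lambda$ be its data, and let $e$ be the vector of $m$ ones. Put

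$$\omega=\frac1{2m\Lambda B},\qquad K=2^{n+2}\Lambda T,\qquad\varepsilon=\frac\omega K,$$

$$M=\begin{pmatrix}N&0&0&\omega v\\0&N&\omega v&0\\e^T&0&\varepsilon&1\\0&e^T&-1&\varepsilon\end{pmatrix}.$$

Call the two blocks of indices $X$ and $Y$, and the last two indices $\xi$ and $\eta$.

For $S\subseteq X$ and $S'\subseteq Y$, the principal submatrix on $S\cup S'$ has determinant one. Its Schur complement on $\{\xi,\eta\}$ is

$$\begin{pmatrix}\varepsilon&1-\omega e_S^TN_{SS}^{-1}v_S\\-1-\omega e_{S'}^TN_{S'S'}^{-1}v_{S'}&\varepsilon\end{pmatrix}.$$

By Lemma 1, both terms containing $\omega$ have modulus at most $1/2$. So this matrix has positive principal minors, and $M$ is a P-matrix. Its size is polynomial in $n$.

*The vector $q$.* Given a norm, let $\nu_i=\max\{|x_i|:\|x\|\le1\}$. Multiplying the norm by a constant does not affect the assertion, so assume $\max_{i\in X\cup Y}\nu_i=1$. Then $\nu_i\le\Gamma$ for all $i$.

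Suppose this maximum is attained at $j\in X$. (Otherwise exchange $X,\xi$ with $Y,\eta$. The only change is the sign of $z_\xi$ in (7) below, which does not harm the estimate.) The functionals $-x_\xi$ and $x_j-x_\xi$ differ by $x_j$, which has dual norm one. So for some $\chi\in\{0,1\}$, the functional

$$\phi(x)=\chi x_j-x_\xi$$

has dual norm at least $1/2$. Define, in this order,

$$q_j=1-2\chi,\qquad q_i=2B\quad(i\in X,\ i\ne j),\qquad q_\xi=-\lceil\Gamma\rceil-2,$$

$$q_Y=b-(T+K\phi(q))v,\qquad q_\eta=\lceil5\Gamma\bar q/\varepsilon\rceil,\quad\text{where }\bar q=\max_{i\ne\eta}|q_i|.$$

This is an integer vector of the stated size.

We check that the ray of $I_{.\eta}$ is nearest to $q$. In the maximum norm, $I_{.\eta}$ is at distance at least $\varepsilon/2$ from the ray of every other column. This is clear for the other unit vectors and for $-M_{.\eta}$. For $i\ne\eta$ and $\tau\ge0$, coordinates $i$ and $\eta$ give

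$$\|I_{.\eta}+\tau M_{.i}\|_\infty\ge\max(\tau\varepsilon,1-\tau)\ge\varepsilon/2.$$

So, in the maximum norm, $q$ is within $\bar q$ of the ray of $I_{.\eta}$, and at distance at least $q_\eta\varepsilon/2-\bar q>\Gamma\bar q$ from every other ray. By the definition of $\Gamma$, the ray of $I_{.\eta}$ is also nearest in the given norm.

*Cones near $q$.* Let $E$ be the ball of radius $1/(2\Lambda)$ about $q$, and put $t(x)=T-K\phi(x-q)$. For $x\in E$ we have $|x_i-q_i|\le1/(2\Lambda)$ on $X\cup Y$, and $|x_i-q_i|\le\Gamma$ for $i=\xi,\eta$.

We solve the LCP $(x,M)$ explicitly. Set

$$z_j=-\chi x_j,\qquad z_i=0\quad(i\in X,\ i\ne j),\qquad w_X=x_X+Nz_X,$$

$$z_\xi=\phi(x)/\varepsilon,\qquad w_\xi=z_\eta=0. \tag{5}$$

Let $(w_Y,z_Y)$ solve the LCP with matrix $N$ and right hand side

$$x_Y+\omega z_\xi v=b-t(x)v+(x_Y-q_Y), \tag{6}$$

and put

$$w_\eta=x_\eta+e^Tz_Y-z_\xi. \tag{7}$$

Substitution gives $w-Mz=x$.

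It remains to check signs and complementarity. If $\chi=0$, then $z_X=0$ and $w_X=x_X>0$. If $\chi=1$, then $1/2\le z_j\le3/2$ and $w_j=0$, while $w_i\ge2B-1/2-3B/2\ge0$ for the other $i\in X$. In both cases $0<\phi(x)\le2\lceil\Gamma\rceil+2$. Hence $z_\xi>0$, and since $\bar q\ge\lceil\Gamma\rceil+2$,

$$w_\eta\ge q_\eta-\Gamma-(2\lceil\Gamma\rceil+2)/\varepsilon>0 .$$

Thus (5)–(7) give the unique solution of the LCP $(x,M)$. It is therefore the basic solution for every $A$ with $x\in\mathrm{Pos}(A)$. In particular, every such $A$ contains $I_{.\eta}$.

By (6) and Lemma 1, $\|z_Y-w_Y-f(t(x))\|_\infty\le1/2$. So whenever $f_i(t(x))=\pm1$, this value determines the column of $A$ at the $i$th index of $Y$. Write $s(x)=[t(x)]$. Lemma 3 now gives the following.

(8) *If $x\in E\cap\mathrm{Pos}(A)$, $x'\in E\cap\mathrm{Pos}(A')$, and $A,A'$ differ in fewer than $\gamma\ell$ columns, then $|s(x)-s(x')|<1$.*

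*The initial basis.* Choose $d$ with $\phi(d)=1$ and $\|d\|\le2$, and put $x^0=q+(T/K)d$. Then $t(x^0)=0$ and $\|x^0-q\|\le2^{-n}/(2\Lambda)$. Let $A^0$ be any complementary basis whose cone contains $x^0$. It contains $I_{.\eta}$, so it is admissible. Moreover, the ball of radius $2^n\delta(A^0)$ about $q$ lies in $E$.

*Counting steps.* Since $\ell=\Theta(n)$, there is a constant $c>0$ with $cn<\gamma\ell$ and $2^{cn}\le T/2$ for all large $n$. Consider a $(2^n\delta(A^0),cn)$-path $A^0,\dots,A^R$. We have $s(x^0)=0$ and $s(q)=T$, so (8) shows that $R\ge1$. Put $x^R=q$, and choose $x^r\in E\cap\mathrm{Pos}(A^r)$ for $0<r<R$.

If a step exchanges at most $cn$ columns, (8) gives $|s(x^{r+1})-s(x^r)|<1$. If instead the two cones share a point of $E$, apply (8) within each cone to get $|s(x^{r+1})-s(x^r)|<2$. Summing over the steps gives $T<2R$, so $R\ge2^{cn}$. ∎

Theorems 3 and 4 bound the lengths of all paths, so they apply equally to the least index rule, to rules with memory, to randomized rules, and to rules that know the solution. They are bounds on distance descent, and they do not settle the complexity of the P-matrix LCP itself. In Theorem 4 the vector $q$ depends on the norm. Variants that choose the norm from both $M$ and $q$, or change it during the run, are not covered.
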